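\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{\|#1\|_{\bullet}}

\title{Latent Groups Can Replace Exogeneity:\\ Triad Estimation of Grouped Fixed Effects Models with Endogenous Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper shows that grouped fixed effects models can be estimated when every regressor is endogenous and no external instrument is available. If the regressors respond to shared shocks in sufficiently many distinct ways, the slope is the value at which the residuals form the fewest clusters. The resulting estimator runs in polynomial time for a fixed number of regressors and needs neither a preliminary estimate nor a bound on the number of groups. With separated groups, it is asymptotically normal at rate $\sqrt{NT}$, even if $T$ is an arbitrarily small power of $N$. Under an approximation condition, it is equivalent to the infeasible estimator that knows the groups and the first stage. Without separation, the minimax rate is determined up to a logarithm. If the heterogeneity has dimension $d$ and the regressors' responses have dimension $D$, consistent estimation is possible exactly when $D>2d$, and the rate is $T^{-(1/2-d/D)}$.
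\end{abstract}

\section{Introduction}

Let $N$ units be followed over $T$ periods, with outcome $y_{it}\in\R$ and regressors $x_{it}\in\R^K$ generated by
\begin{equation}\label{eq:model}
y_{it}=x_{it}'\beta+\alpha_{it}+v_{it},\qquad x_{it}=\mu_{it}+e_{it},\qquad i=1,\ldots,N,\quad t=1,\ldots,T.
\end{equation}
The analysis conditions on all shocks that affect more than one unit. Their contributions $\alpha_{it}$ and $\mu_{it}$ are therefore unknown constants, while the idiosyncratic terms $(v_{it},e_{it})$ have mean zero and are independent across units. In the grouped fixed effects (GFE) model of Bonhomme and Manresa (2015), the path $\alpha_i=(\alpha_{i1},\ldots,\alpha_{iT})$ takes an unknown number $G$ of distinct values, and $g_i$ denotes the group of unit $i$.

This paper studies \eqref{eq:model} \emph{without any restriction on the dependence between $v_i$ and $e_i$}. The model then allows for reverse causality, measurement error, omitted variables that vary within units, and lagged outcomes with serially correlated errors. GFE methods are used to remove confounding, but existing ones rule out these sources of it or require an outside instrument. In their leading application, income and democracy, reverse causality is a central concern (Acemoglu et al., 2008).

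The starting point is the triad distance of Mugnier (2022), which compares units $i$ and $j$ through their covariances with a third unit $k$. That distance never multiplies a unit by itself. Exogeneity enters his procedure only through the preliminary slope estimator and the final regression. If the groups were known, $x_{kt}$ would be a valid instrument for the difference between two other units of one group. The difficulty is that the groups cannot be found without the slope, and a wrong slope can be offset by a different partition.

A counting argument resolves this difficulty. At a trial slope $b$, the residual of unit $i$ has mean path $\alpha_i+\mu_i'(\beta-b)$. At the true slope, these paths take $G$ values. If they also take at most $G$ values at $b$, then $\mu_i'(\beta-b)$ takes at most $G^2$ values. Hence, when the regressors respond to shared shocks in more than $G^2$ ways, $\beta$ is the unique slope that leaves the fewest groups. The shocks that move the regressors may be the very shocks that drive the group effects.

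Three results build on this argument. First, Theorem~\ref{thm:main} gives a finite-sample error bound for the slope that minimizes the number of triad clusters. The bound requires no separation, minimum group size, stationarity or factor structure. The threshold $G^2$ is sharp. When the regressors have a factor structure, the slope is identified among models with finitely many groups if and only if no nonzero combination of the regressors has finitely supported loadings (Proposition~\ref{prop:id}).

Second, the argument survives when heterogeneity is continuous, and Theorem~\ref{thm:minimax} shows exactly how far it goes. Suppose that the paths $\alpha_i$ fit into $A\delta^{-d}$ sets of diameter $\delta$, and that the paths $\mu_i$ are spread over $D$ dimensions. Up to a factor $\log T$, the minimax error is
\begin{equation}\label{eq:rate}
\gamma_T\equiv\min\left\{1,\;A^{2/D}\,T^{-(1/2-d/D)}\right\}.
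\end{equation}
The estimator attains this rate without knowing $A$, $d$ or $D$. GFE models are the case $d=0$.

Third, separation restores the parametric rate. Theorem~\ref{thm:an} shows that an instrumental variables (IV) step is asymptotically normal at rate $\sqrt{NT}$, with no bias correction and with feasible standard errors. The number of groups may grow, and groups may have only two members. Under an additional approximation condition, the estimator is equivalent to IV with known groups and known $\mu_{it}$.

\paragraph{Related Literature.}
Bonhomme and Manresa (2015), Chetverikov and Manresa (2022) and Mugnier (2022) establish their main results under $\E[x_{it}v_{it}]=0$. Su, Shi and Phillips (2016) and Choi and Okui (2024) allow for endogeneity with latent groups, given instruments supplied by the researcher. Choi and Okui also show that minimizing a pooled GMM criterion over slopes and partitions can fail to identify either. The triad distance used here is a variant of Mugnier's, which derives from work on graphons (Zhang, Levina and Zhu, 2017; Zeleneev, 2020). The intersection of a true and a candidate partition appears in the rank condition of Bonhomme and Manresa (2015). Groups serve as an approximation to continuous heterogeneity in Bonhomme, Lamadon and Manresa (2022).

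Using other units' regressors as instruments is an established idea. Hausman (1996) uses prices in other markets, and Bresnahan (1996) objects that common demand shocks invalidate them. The closest theoretical work is Bai and Ng (2010), who use the estimated common component of endogenous panel regressors as an instrument. They require that component to be uncorrelated with the whole error. Here it may be arbitrarily correlated with $\alpha_{it}$, so the results answer Bresnahan's objection when exposure to common demand shocks is grouped.

Other routes to identification without external instruments include the granular instruments of Gabaix and Koijen (2024) and the covariance-structure approach of arXiv:2612.21272, which gives local identification in short panels. Kaddoura (2026) uses moments between distinct units in a factor model, but maintains exogeneity within units. Conference slides by Zeleneev (2024) ask whether large panels identify slopes without instruments when the error is a two-way component plus noise. I know only the formulation of that work, and claim no priority for the question. Finally, minimizing the number of groups parallels the rank minimization of Moon and Weidner (2018). Rank cannot identify $\beta$ here when $\alpha$ loads on all the factors in $\mu$, because a wrong slope then adds no factor. To my knowledge, the threshold $G^2$, the rate \eqref{eq:rate} and the oracle result under unrestricted endogeneity are new.

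\medskip
Section~\ref{sec:est} defines the estimator, Section~\ref{sec:prop} states its properties, and Section~\ref{sec:conc} discusses limitations. The Appendix contains the proofs.

\paragraph{Notation.}
The symbol $\|\cdot\|$ stands for the Euclidean or Frobenius norm. For paths $a=(a_t)_{t\le T}$ and $b=(b_t)_{t\le T}$ of scalars or column vectors, $\ip ab\equiv T^{-1}\sum_ta_tb_t'$ and $\|a\|_T^2\equiv T^{-1}\sum_t\|a_t\|^2$. Dropping the time index gives a path, so that $x_i'b=(x_{it}'b)_{t\le T}$. The letters $c$ and $C$ denote positive constants that may change between lines. Throughout, $N\ge4$.

\section{Three-step estimation}\label{sec:est}

\subsection{Joint estimation of the slope and the groups}

Let $w_{it}\equiv(y_{it},x_{it}')'$ and $u_{it}(b)\equiv y_{it}-x_{it}'b$. The triad distance at slope $b$ is
\[
\widehat d_b(i,j)\equiv\max_{k\notin\{i,j\}}\big\|\ip{w_k}{u_i(b)-u_j(b)}\big\|.
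\]
The slope lies in a known box $\mathcal B=[-\bar b,\bar b]^K$. Let $\mathcal B_T\equiv\mathcal B\cap T^{-1/2}\mathbb Z^K$. Algorithm 1 applies the leader algorithm of Hartigan (1975) at each point of this grid.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} \textsc{Fewest clusters}\\
\textbf{Input:} the data and a threshold $\tau>0$.\\
\textbf{Output:} $\widehat\beta^1,\widehat G,\widehat g_1,\ldots,\widehat g_N$.
\begin{enumerate}
\item For each $b\in\mathcal B_T$, repeat the following round until all units are assigned. Make the first unassigned unit $l$ a \emph{leader}, and form a cluster from all unassigned $i$ with $\widehat d_b(i,l)\le\tau$. Let $\widehat G(b)$ be the number of rounds.
\item Return a minimizer $\widehat\beta^1$ of $\widehat G(b)$, the minimum $\widehat G$, and the corresponding cluster labels.
\end{enumerate}
\end{minipage}}
\end{center}

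\subsection{Instruments built from other units}

Split the time axis into $J=\lfloor T/(B+q)\rfloor$ blocks $I_1,\ldots,I_J$ of $B=\lceil T^{2/5}\rceil$ consecutive periods, each followed by a gap of $q=\lceil T^{1/5}\rceil$ periods. Draw $\lceil T^{2/5}\rceil$ \emph{training} blocks uniformly without replacement, independently of the data, and call their union $\mathcal T_0$. The remaining blocks have index set $\mathcal S$ and union $\mathcal T_1$. Thus $|\mathcal T_1|/T=1-O(T^{-1/5})$.

For an array $W=(W_{ik})_{i,k\le N}$ of $K\times K$ matrices, define
\[
z_{it}(W)\equiv\sum_kW_{ik}x_{kt},\qquad \wn W^2\equiv\frac1N\sum_i\Big(\sum_k\|W_{ik}\|\Big)^2.
\]
The admissible weights form the linear space
\[
\mathcal W\equiv\Big\{W:\ W_{kk}=0\ \text{ and }\sum_{i:\widehat g_i=g}W_{ik}=0\ \text{ for all }k\text{ and }g\Big\}.
\]
The first constraint removes each unit's own shocks from its instrument. The second makes the instrument orthogonal to the group effects in every period. With $\psi\equiv T^{-1/10}$, the weights solve the convex problem
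\begin{equation}\label{eq:W}
\widehat W\in\arg\min_{W\in\mathcal W}\ \frac1{N|\mathcal T_0|}\sum_i\sum_{t\in\mathcal T_0}\|x_{it}-z_{it}(W)\|^2+\psi\wn W^2.
\end{equation}
If there are several solutions, take the one with the smallest Frobenius norm.

\subsection{A triad instrumental variables estimator}

\begin{enumerate}
\item \textsc{Clustering:} Run Algorithm 1.
\item \textsc{First stage:} Solve \eqref{eq:W} and set $\widehat z_{it}\equiv z_{it}(\widehat W)$.
\item \textsc{IV regression:} Compute
\[
\widehat\beta\equiv\widehat H^{-1}\frac1{NT}\sum_i\sum_{t\in\mathcal T_1}\widehat z_{it}y_{it},\qquad
\widehat H\equiv\frac1{NT}\sum_i\sum_{t\in\mathcal T_1}\widehat z_{it}x_{it}'.
\]
\end{enumerate}
Standard errors are clustered by time block. With $\widehat S_s\equiv\sum_i\sum_{t\in I_s}\widehat z_{it}u_{it}(\widehat\beta)$, let
\[
\widehat\Omega\equiv\frac1{NT}\sum_{s\in\mathcal S}\widehat S_s\widehat S_s',\qquad \widehat V\equiv\widehat H^{-1}\widehat\Omega(\widehat H^{-1})'.
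\]

\noindent\textsc{Remark 1 (Computation):} The distances depend on the data only through the matrices $\ip{w_k}{w_i}$. Given these, one round costs $O(N^2)$ operations per grid point. The rounds can be run side by side and stopped when one grid point finishes. For fixed $K$, Algorithm 1 therefore takes $O(N^2T+\widehat GN^2T^{K/2})$ operations.

\section{Large-sample properties}\label{sec:prop}

\subsection{Identification and consistency}

Let $\xi_{it}\equiv(v_{it},e_{it}')'$.

\begin{hyp}\label{as:basic}
For a constant $M\ge1$:
\begin{enumerate}[label=(\alph*)]
\item $\beta\in\mathcal B$, $\bar b\le M$, and $|\alpha_{it}|\le M$ and $\|\mu_{it}\|\le M$ for all $i,t$.
\item The paths $\xi_1,\ldots,\xi_N$ are independent, and for all $i$ and all $a_1,\ldots,a_T\in\R^{K+1}$,
\[
\E\exp\Big(\sum_ta_t'\xi_{it}\Big)\le\exp\Big(\frac{M^2}2\sum_t\|a_t\|^2\Big).
\]
\end{enumerate}
\end{hyp}

Part (b) holds if $v_i$ and $e_i$ are each sub-Gaussian vectors, whatever their joint law. It allows heteroskedasticity and serial correlation that differ across units. Independence across units is the exclusion restriction: shared shocks may enter the outcome equation only through $x_{it}$ and $\alpha_{it}$. Mugnier (2022) has weaker tail conditions and requires only zero correlation across units, but he imposes $\E[x_{jt}v_{it}]=0$ for $j=i$ as well as for $j\ne i$.

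Two quantities describe the design. The first measures the complexity of the heterogeneity. Let $G(\delta)$ be the smallest number of cells in a partition of the units with $\|\alpha_i-\alpha_j\|_T\le\delta$ inside each cell. The \emph{groups} are the classes of units with identical paths, so $G=G(0)$. Their separation is $\Delta\equiv\min_{g_i\ne g_j}\|\alpha_i-\alpha_j\|_T^2$.

The second measures the diversity of the regressors. For a unit vector $a\in\R^K$ and $2\le m\le N$, let
\[
R_a(i,j)\equiv\min_l\max_{k\notin\{i,j,l\}}\big\|\ip{\mu_k}{(\mu_i-\mu_j)'a}\big\|,\qquad
\rho(m)\equiv\inf_{\|a\|=1}\ \max_{|S|=m}\ \min_{i\ne j\in S}R_a(i,j),
\]
where $S$ ranges over sets of units. Set $\rho(m)=0$ for $m>N$. Thus $R_a(i,j)$ is large when the regressors of at least two other units covary with $(x_i-x_j)'a$, and $\rho(m)$ is large when $m$ units can be told apart in this way. The function $\rho$ is nonincreasing. It involves only cross moments of the regressors, so it has a direct sample counterpart.

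\begin{thm}[Consistency without Exogeneity]\label{thm:main}
Let Assumption~\ref{as:basic} hold and $\log(NT)\le T$. There are constants $C_1,C_2$, depending only on $K$ and $M$, such that if $\tau\ge C_1\sqrt{\log(NT)/T}$, the following statements hold with probability at least $1-1/(NT)$.
\begin{enumerate}[label=(\alph*)]
\item With $G_\tau\equiv G(\tau/C_1)\le G$,
\[
\widehat G\le G_\tau\qquad\text{and}\qquad\|\widehat\beta^1-\beta\|\le\frac{4\tau}{\rho(G_\tau^2+1)}.
\]
\item If $G=1$, or if every group has at least two members and $\Delta\,\rho(G^2+1)\ge C_2\tau$, then $\widehat G=G$ and the estimated partition is the true one.
\end{enumerate}
\end{thm}

When $N\le T^\nu$ for some $\nu>0$, the choice $\tau=\log(T)/\sqrt T$ is valid for all large $T$. If $\rho(G^2+1)$ and $\Delta$ are bounded away from zero, a sufficiently large multiple of $\log N$ periods is enough for exact recovery.

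The next result shows that the diversity condition is the right one. Consider regressors with a factor structure,
\begin{equation}\label{eq:factor}
\mu_{it}=\Lambda_if_t.
\end{equation}
Here the factors $f_t$ are bounded and of fixed dimension, and the eigenvalues of $\ip ff$ are bounded away from zero. The loadings $\Lambda_i$ are realizations of i.i.d.\ bounded matrices with $\E[\Lambda_i'\Lambda_i]$ nonsingular. Group memberships may depend on the loadings in any way, and group effects may depend on the factors in any way.

\begin{prop}[Sharp Identification]\label{prop:id}
Let \eqref{eq:factor} hold, with $G$ fixed.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\Lambda_i'a$ has more than $G^2$ support points for every $a\neq0$. Then there is $c>0$ such that, almost surely for large $N$, $\rho(G^2+1)\ge c$ and
\begin{equation}\label{eq:strength}
\begin{gathered}
\text{for each unit vector $a$, there are at least $cN$ disjoint pairs $\{i,j\}$}\\
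\text{with $g_i=g_j$ and $R_a(i,j)\ge c$.}
\end{gathered}
\end{equation}
\item For every $G\ge2$, there is a design with $K=1$ and exactly $G^2$ support points in which two $G$-group models with different slopes generate the same data.
\item If $\Lambda_i'a$ has $L<\infty$ support points for some $a\ne0$, then every slope on the line $\beta+\R a$ generates the same data in a model with at most $GL$ groups.
\end{enumerate}
\end{prop}

Consequently, if $G$ is known only to be finite, $\beta$ is identified exactly when $\Lambda_i'a$ has infinite support for every $a\ne0$. In that case $\widehat\beta^1$ is consistent as $N,T\to\infty$ with $N\le T^\nu$. For example, a single cost shock with a continuously distributed pass-through identifies a demand slope, even if the same shock shifts demand differently in each latent group.

Pervasive factors are not necessary. Suppose $K=1$ and the units come in unobserved couples that share a shock, with $\ip{\mu_i}{\mu_k}=1$ within couples and $|\ip{\mu_i}{\mu_k}|\le1/2$ across them. Using the partners of $i$ and $j$ as third units gives $R_a(i,j)\ge1/2$ whenever $i$ and $j$ are not partners. Hence $\rho(m)\ge1/2$ for all $m\le N/2$.

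\subsection{Optimal rates without separation}

Take $K=1$ and $\bar b=M$, with $M$ a sufficiently large constant. Fix an integer $D\ge1$ and a real $d\ge0$. For $A\ge4^D$, which may depend on $T$, let $\mathcal P(A,d,D)$ be the set of models that satisfy Assumption~\ref{as:basic} and
\begin{equation}\label{eq:class}
G(\delta)\le A\delta^{-d}\quad(0<\delta\le1),\qquad \rho(m)\ge c_Dm^{-1/D}\quad(2\le m\le N),
\end{equation}
where $c_D\equiv2^{-D}/(96D)$ is a normalization. For $d=0$, the first condition says that there are at most $A$ groups. For integer $d\ge1$, it holds for some $A$ if $\alpha_i$ is a Lipschitz function of a type in $[0,1]^d$. The second condition holds, up to the constant, for loadings on $D$ strong factors that are evenly spread over a cube.

\begin{thm}[Minimax Rate]\label{thm:minimax}
Let $\gamma_T$ be given by \eqref{eq:rate}, let $N\ge2^{D(D+2)}$ and $T\ge D$, and fix $\nu>0$.
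\begin{enumerate}[label=(\alph*)]
\item If $A^2T^d<N\le T^\nu$ and $\tau=\log(T)/\sqrt T$, then for large $T$,
\[
\sup_{\mathcal P(A,d,D)}\Pr\big(|\widehat\beta^1-\beta|>C\gamma_T\log T\big)\le\frac1{NT}.
\]
\item However large $N$ is, every estimator $\check\beta$ satisfies
\[
\sup_{\mathcal P(A,d,D)}\Pr\big(|\check\beta-\beta|\ge\gamma_T/256\big)\ge\frac12.
\]
\item Suppose that $N\le T^\nu$, and that either $d>0$ or $A$ is at least a fixed positive power of $T$. For large $T$, every estimator has error at least $c\gamma_T/(\log T)^3$ with probability at least $1/4$ in some model of $\mathcal P(A,d,D)$ whose errors $\xi_{it}$ are Gaussian and i.i.d.\ over $i$ and $t$.
\end{enumerate}
\end{thm}

For fixed $A$ and $N$ as in part (a), uniformly consistent estimation is thus possible if and only if $D>2d$. With exact groups, the critical number of groups is $T^{D/4}$, up to logarithms. Part (c) shows that these limits do not come from serial dependence or from unknown error distributions. Part (b) also shows that, even with a bounded number of groups, Assumption~\ref{as:basic} and diversity alone cannot deliver a rate faster than $T^{-1/2}$.

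\subsection{Asymptotic distribution}

Limits are now taken along any sequence of models with $T\to\infty$ and fixed $K$ and $M$.

\begin{hyp}\label{as:an}
For constants $c,\nu>0$:
\begin{enumerate}[label=(\alph*)]
\item $N\le T^\nu$ and $\tau=\log(T)/\sqrt T$.
\item Every group has at least two members and, unless $G=1$, $\Delta\,\rho(G^2+1)/\tau\to\infty$.
\item Condition \eqref{eq:strength} holds.
\item For each $i$, the eigenvalues of $\operatorname{Var}(v_i)$ are at least $c$, and the absolute regularity coefficient of $(\xi_{it})_t$ at any lag $n\ge1$ is at most $M\exp(-n^c)$.
\end{enumerate}
\end{hyp}

\begin{hyp}\label{as:eff}
The units can be partitioned into $L$ cells within which $\|\mu_i-\mu_j\|_T\le\delta_T$, where $\delta_T\to0$ and $GL/N\to0$.
\end{hyp}

Assumption~\ref{as:an}(b) lets groups approach each other and grow in number. Assumption~\ref{as:an}(c) is the analogue of a strong first stage. It holds in Proposition~\ref{prop:id}(a), and in the example of couples when $G\le N/4$. Assumption~\ref{as:eff} is used only for the oracle property. It holds under \eqref{eq:factor} whenever $G/N\to0$, and the estimator does not use the cells.

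Let $\widetilde\mu_{it}$ be $\mu_{it}$ minus its average over the group of $i$ in period $t$. The infeasible estimator that knows the groups and the first stage is
\[
\widetilde\beta\equiv\Big(\sum_{i,t}\widetilde\mu_{it}x_{it}'\Big)^{-1}\sum_{i,t}\widetilde\mu_{it}y_{it}.
\]
When $v_{it}$ is homoskedastic and serially uncorrelated, $\widetilde\mu_{it}$ is the usual optimal instrument.

\begin{thm}[Asymptotic Distribution]\label{thm:an}
Let Assumptions~\ref{as:basic} and \ref{as:an} hold.
\begin{enumerate}[label=(\alph*)]
\item $\widehat V=O_p(1)$ and $\sqrt{NT}\,\widehat V^{-1/2}(\widehat\beta-\beta)\overset d\to\mathcal N(0,I_K)$.
\item If Assumption~\ref{as:eff} also holds, then $\sqrt{NT}(\widehat\beta-\widetilde\beta)\overset p\to0$.
\end{enumerate}
\end{thm}

\section{Conclusion}\label{sec:conc}

A group structure is usually imposed to reduce the number of incidental parameters. This paper shows that it also has identifying power: it can replace exogeneity when the regressors respond to shared shocks in more ways than the unobservables do. The requirement is more than $G^2$ responses for $G$ groups, and more than twice the dimension for continuous heterogeneity. Neither threshold can be lowered.

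The method has limits. It does not apply to a regressor whose variation within groups is purely idiosyncratic, and Proposition~\ref{prop:id}(c) shows that no method does without further assumptions. The cost of the grid is exponential in $K$. The tuning sequences were chosen for the proofs, and no simulation evidence is offered, so accuracy in very short panels is an open question. Two further questions are whether weak cross-sectional dependence in the errors can be allowed, and whether the counting argument extends to group-specific slopes.

\appendix
\section{Proofs of the results}

\subsection{Proof of Theorem~\ref{thm:main}}

In this subsection, constants depend only on $K$ and $M$. Let $\eps_0\equiv\sqrt{\log(NT)/T}$.

\begin{lem}\label{lem:conc}
With probability at least $1-1/(NT)$, for all $i\ne k$ and all $b\in\R^K$,
\begin{align}
\|\ip{x_k}{x_i}-\ip{\mu_k}{\mu_i}\|&\le C\eps_0,\label{eq:c1}\\
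\|\ip{w_k}{u_i(b)}-\ip{\E w_k}{\alpha_i}\|&\le C(\eps_0+\|b-\beta\|).\label{eq:c2}
\end{align}
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lem:conc}.}
The vector $\E w_{kt}$ is bounded, and $w_{kt}-\E w_{kt}$ is a bounded linear transformation of $\xi_{kt}$. The unit sphere of $\R^T$ has a $1/2$-net with at most $5^T$ points. Hence each coordinate path of $\xi_k$ has $\|\cdot\|_T$ norm above $2Ms$ with probability at most $5^Te^{-s^2T/2}$. Since $T\ge\log(NT)$, a large constant $s$ gives $\max_k\|w_k\|_T\le C$ with probability at least $1-1/(2NT)$.

For $i\ne k$, conditionally on a value of $w_k$ with $\|w_k\|_T\le C$, each entry of $\ip{w_k}{\xi_i}$ is sub-Gaussian with variance proxy $C/T$. The same holds unconditionally for $\ip{\xi_k}{\mu_i}$ and $\ip{\xi_k}{\alpha_i}$. By a union bound, all these $O(N^2)$ entries are at most $C\eps_0$ in absolute value outside a further event of probability $1/(2NT)$. The claims now follow from
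\begin{align*}
\ip{x_k}{x_i}-\ip{\mu_k}{\mu_i}&=\ip{x_k}{e_i}+\ip{e_k}{\mu_i},\\
\ip{w_k}{u_i(b)}-\ip{\E w_k}{\alpha_i}&=\ip{w_k}{v_i}+\ip{w_k-\E w_k}{\alpha_i}+\ip{w_k}{x_i}(\beta-b).\tag*{$\square$}
\end{align*}

The rest of the proof takes place on the event of Lemma~\ref{lem:conc}. Fix a partition of the units into $G_\tau$ cells within which $\|\alpha_i-\alpha_j\|_T\le\tau/C_1$.

\medskip\noindent\emph{1. Number of clusters.}
Let $i$ and $j$ share a cell, and let $\|b-\beta\|\le\sqrt{K/T}$. By \eqref{eq:c2} and the Cauchy--Schwarz inequality, for $C_1$ large enough,
\begin{equation}\label{eq:within}
\widehat d_b(i,j)\le C(\tau/C_1+\eps_0)\le\tau.
\end{equation}
The grid contains such a point $b$. Distinct leaders are more than $\tau$ apart, so at this point each cell contains at most one leader. Therefore $\widehat G\le\widehat G(b)\le G_\tau$.

\medskip\noindent\emph{2. Slope.}
Write $\rho\equiv\rho(G_\tau^2+1)$. There is nothing to prove if $\rho=0$ or $\widehat\beta^1=\beta$. Otherwise, let $a\equiv(\widehat\beta^1-\beta)/\|\widehat\beta^1-\beta\|$, and take $G_\tau^2+1$ units whose pairwise values of $R_a$ are at least $\rho$. There are at most $G_\tau^2$ intersections of a cell with an estimated cluster. Two of these units, $i$ and $j$, therefore share both a cell and a cluster.

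Let $l$ be the leader of that cluster. By the definition of $R_a$ and \eqref{eq:c1}, some $k\notin\{i,j,l\}$ satisfies
\[
\|\ip{x_k}{(x_i-x_j)'a}\|\ge\rho-C\eps_0.
\]
Both $i$ and $j$ are within $\tau$ of $l$ at $\widehat\beta^1$, and \eqref{eq:within} applies at $\beta$. Hence
\[
\|\ip{x_k}{u_i(\widehat\beta^1)-u_j(\widehat\beta^1)}\|\le2\tau,\qquad \|\ip{x_k}{u_i(\beta)-u_j(\beta)}\|\le\tau.
\]
Subtracting gives $(\rho-C\eps_0)\|\widehat\beta^1-\beta\|\le3\tau$. Since $\|\widehat\beta^1-\beta\|\le2M\sqrt K$, the term $C\eps_0\|\widehat\beta^1-\beta\|$ is at most $\tau$ for $C_1$ large enough. This proves (a).

\medskip\noindent\emph{3. Groups.}
The case $G=1$ follows from Step 1. Otherwise, let $g_i\ne g_j$, and choose $k\ne i$ in the group of $i$ and $k'\ne j$ in the group of $j$. Then $\ip{\alpha_k-\alpha_{k'}}{\alpha_i-\alpha_j}\ge\Delta$. Because $\alpha_{kt}=(1,-\beta')\E w_{kt}$, one of the two units, say $k$, satisfies $\|\ip{\E w_k}{\alpha_i-\alpha_j}\|\ge\Delta/C$. By \eqref{eq:c2},
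\[
\widehat d_{\widehat\beta^1}(i,j)\ge\Delta/C-C(\eps_0+\|\widehat\beta^1-\beta\|).
\]
Part (a) and the monotonicity of $\rho(\cdot)$ give $\|\widehat\beta^1-\beta\|\le4\Delta/C_2$. Also $\eps_0\le\tau\le2M^2\Delta/C_2$, since $\rho(\cdot)\le2M^2$. For $C_2$ large enough, the distance therefore exceeds $\tau$. Every cluster is then contained in the group of its leader. As $\widehat G\le G$, the clusters are exactly the groups.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:id}}

(a) Under \eqref{eq:factor}, $\ip{\mu_k}{(\mu_i-\mu_j)'a}=\Lambda_k\ip ff(\Lambda_i-\Lambda_j)'a$. By the strong law and boundedness, the eigenvalues of $N^{-1}\sum_{k\notin\{i,j,l\}}\Lambda_k'\Lambda_k$ are eventually bounded away from zero, uniformly in $(i,j,l)$. A maximum is at least a root mean square, so
\[
R_a(i,j)\ge c\|(\Lambda_i-\Lambda_j)'a\|.
\]
For each unit vector $a_0$, choose $G^2+1$ support points of $\Lambda_i$ with distinct images under $\Lambda\mapsto\Lambda'a_0$. There are small balls around these points, and a neighborhood of $a_0$, such that $\|(\Lambda-\bar\Lambda)'a\|$ is bounded away from zero for $a$ in the neighborhood and $\Lambda,\bar\Lambda$ in different balls. Finitely many such neighborhoods cover the unit sphere. By the strong law, each of the finitely many balls involved eventually contains at least $cN$ loadings.

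For every $a$, one can thus form at least $cN$ disjoint sets of $G^2+1$ units with pairwise $R_a\ge c$. This gives $\rho(G^2+1)\ge c$. Each set contains two members of one group, which gives \eqref{eq:strength}.

\medskip\noindent(b), (c) For any $a\in\R^K$, the same data satisfy
\[
y_{it}=x_{it}'(\beta+a)+(\alpha_{it}-\mu_{it}'a)+(v_{it}-e_{it}'a),
\]
and Assumption~\ref{as:basic} is preserved with larger constants. If $\mu_i'a$ takes $L$ values, the new effects take at most $GL$ values. Applying this to every multiple of $a$ proves (c). For (b), let $(p_i,p_i^*)$ be uniform on $\{0,\ldots,G-1\}^2$, and set $\mu_{it}=(p_i+Gp_i^*)/G^2$ and $\alpha_{it}=p_i/G^2$. With $a=1$, the new effects are $-p_i^*/G$, which again form $G$ groups.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:minimax}}

For (a), Theorem~\ref{thm:main} applies when $T$ is large, and $G_\tau\le G(T^{-1/2})\le AT^{d/2}$. Hence $G_\tau^2+1\le N$ and $\rho(G_\tau^2+1)\ge c_D(2A^2T^d)^{-1/D}$. Together with $|\widehat\beta^1-\beta|\le2M$, this gives the bound.

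The lower bounds write $\eps\mu_i$, up to a rounding error, as the difference of two admissible arrays of effects. The rounding error is then hidden in the noise.

\medskip\noindent\emph{1. The regressor.}
Split the periods into $D$ consecutive stretches of lengths $T_r\ge T/(2D)$. Let $n_0\equiv\lceil N^{1/D}\rceil$, so that $n_0^D\le2^DN$ and $n_0\ge2^{D+2}$. Choose distinct points $\lambda_1,\ldots,\lambda_N$ in the grid $\{0,1/n_0,\ldots,1-1/n_0\}^D$. Set $\mu_{it}=\lambda_{ir}$ on stretch $r$, and let the $e_{it}$ be i.i.d.\ $\mathcal N(0,1)$.

To check the second condition in \eqref{eq:class}, write $\ip{\mu_k}{\mu_i-\mu_j}=\lambda_k'u$, where $u_r=(T_r/T)(\lambda_{ir}-\lambda_{jr})$. Counting along the coordinate where $|u_r|$ is largest, the number of grid points with $|\lambda'u|\le2^{-D-3}\|u\|_\infty$ is at most $n_0^D(2^{-D-2}+1/n_0)\le N/2$. At least four units lie outside this set, so
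\[
R_{\pm1}(i,j)\ge\frac{2^{-D-3}}{2D}\|\lambda_i-\lambda_j\|_\infty.
\]
Let $s\equiv m^{-1/D}/6$. If $s\le1/n_0$, all $N$ points are $s$-separated. Otherwise, a sup-norm ball of radius $s$ contains at most $(3sn_0)^D\le N/m$ grid points, so a maximal $s$-separated subset has at least $m$ elements. In both cases $\rho(m)\ge c_Dm^{-1/D}$.

\medskip\noindent\emph{2. The effects.}
The class grows with $d$, and $\gamma_T=1$ for $d\ge D/2$. It is therefore enough to treat $d\le D/2$. An integer $\ell\ge2$ and a spacing $h\in(0,1]$ are chosen below. Define
\[
\bar\eps\equiv\min\Big\{1,\frac{A^{2/D}h^{1-2d/D}}{4\ell^2}\Big\},
\]
and let $\eps\equiv h4^n$, where $n$ is the largest integer with $h4^n\le\bar\eps$. Thus $\eps>\bar\eps/4$. Both choices below satisfy $\eps\ge h(\ell-1)$, which implies $n\ge0$.

Let $E$ be the set of integers in $[0,4^n)$ whose base-4 digits are all 0 or 1. Every base-4 digit is uniquely a bit plus twice a bit, so
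\[
4^n\lambda_{ir}=p_{ir}+2p^*_{ir}+\theta_{ir},\qquad p_{ir},p^*_{ir}\in E,\quad\theta_{ir}\in[0,1).
\]
Let the $Z_{ir}$ belong to a fixed set of $\ell$ consecutive integers containing 0, and let $\bar v$ be an error independent of $e$. On stretch $r$, consider the two specifications
\begin{align*}
\mathrm H_0:&\quad\beta=0,&\alpha_{it}&=h(p_{ir}+Z_{ir}),&v_{it}&=\bar v_{it};\\
\mathrm H_1:&\quad\beta=\eps,&\alpha_{it}&=h(-2p^*_{ir}+Z_{ir}),&v_{it}&=\bar v_{it}-\eps e_{it}.
\end{align*}
The values of $Z$ and the law of $\bar v$ may differ between them. In both, $x$ has the same law and is independent of $y$, and
\begin{equation}\label{eq:y}
y_{it}-hp_{ir}=\begin{cases}hZ_{ir}+\bar v_{it}&\text{under }\mathrm H_0,\\ h(Z_{ir}+\theta_{ir})+\bar v_{it}&\text{under }\mathrm H_1.\end{cases}
\end{equation}

Both specifications satisfy the first condition in \eqref{eq:class}, for all values of $Z$. Indeed, $|\alpha_{it}|\le2\eps$ and the paths have diameter at most $2\eps$, so $G(\delta)=1$ for $\delta\ge2\eps$. For $\delta<2\eps$, let $\bar\delta\equiv\max(\delta,h)$, and let $j\in\{0,\ldots,n\}$ be the smallest integer with $\eps4^{-j}\le\bar\delta$. Then $4^j\le4\eps/\bar\delta$. Partition the units according to $Z_{ir}$ and the leading $j$ of the $n$ digits of $p_{ir}$ (or of $p^*_{ir}$), for all $r$. The cells have diameter at most $\eps4^{-j}$, and diameter zero if $j=n$. In either case the diameter is at most $\delta$. Hence
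\[
G(\delta)\le(\ell2^j)^D\le(4\ell^2\eps/\bar\delta)^{D/2}\le Ah^{D/2-d}\,\bar\delta^{-D/2}\le A\delta^{-d}.
\]

In Steps 3 and 4, the $Z_{ir}$ are drawn independently from a prior. Given $Z$, the error $\bar v$ is independent across pairs $(i,r)$. Within a stretch, its deviations from the stretch average are those of a standard Gaussian vector and are independent of that average. The laws of the data can then differ only through the independent statistics
\[
Y_{ir}\equiv T_r^{-1/2}\sum_{t\text{ in stretch }r}(y_{it}-hp_{ir}).
\]

\medskip\noindent\emph{3. Proof of (b).}
Take $\ell=2$ and $h=1/(2\sqrt T)$. Since $A\ge4^D$, we have $\bar\eps\ge h$, so $\eps\ge h$. Moreover, $\eps\ge\gamma_T/128$. Under $\mathrm H_0$, let $Z=0$ and let $\bar v$ be standard Gaussian. Then $Y_{ir}$ has the standard normal density $\phi$.

Under $\mathrm H_1$, let $Z_{ir}=-1$ with probability $\theta_{ir}$, and $Z_{ir}=0$ otherwise. The variable $a_{ir}\equiv h\sqrt{T_r}(Z_{ir}+\theta_{ir})$ has prior mean zero and satisfies $|a_{ir}|\le1/2$. Given $Z$, let $Y_{ir}$ have density
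\[
\phi(y)\big\{1+a_{ir}\sqrt{\pi/2}\,\operatorname{sign}(y)\big\}.
\]
This density has mean $a_{ir}$ and is at most $2\phi$. By \eqref{eq:y}, the normalized stretch sum of $\bar v$ equals $Y_{ir}-a_{ir}$. It therefore has mean zero and is sub-Gaussian with an absolute constant. Assumption~\ref{as:basic} thus holds for every value of $Z$.

Averaging the density over $Z_{ir}$ gives exactly $\phi$. The prior mixture under $\mathrm H_1$ is hence equal to the law under $\mathrm H_0$. At least one of the events $\{|\check\beta|\ge\eps/2\}$ and $\{|\check\beta-\eps|\ge\eps/2\}$ has probability $1/2$ or more under this common law. This proves (b).

\medskip\noindent\emph{4. Proof of (c).}
This step combines dithering (Gray and Stockham, 1993) with the usual moment-matching bound for Gaussian mixtures (e.g., Wu and Yang, 2020). Take
\[
\ell=\lceil\log T\rceil,\qquad\kappa=(10ND)^{-1/(2\ell)},\qquad h=\kappa/(\ell\sqrt T).
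\]
Since $N\le T^\nu$, we have $c\le\kappa\le1$, so $\eps\ge c\gamma_T/(\log T)^3$. The ratio $\eps/h$ grows at least like a power of $T$, so $\eps\ge h\ell$ for large $T$. Let $\bar v$ be standard Gaussian under both hypotheses.

Let $U$ be the density of a sum of $\ell$ independent uniform variables on $[0,1]$. Its Fourier transform vanishes to order $\ell$ at every nonzero multiple of $2\pi$. For $0\le j<\ell$, the continuous periodic function $\theta\mapsto\sum_{z\in\mathbb Z}(z+\theta)^jU(z+\theta)$ thus has vanishing Fourier coefficients at all nonzero frequencies, and is constant. For $j=0$, the constant is 1. For $z\in\{0,\ldots,\ell-1\}$, set $\Pr(Z_{ir}=z)=U(z)$ under $\mathrm H_0$ and $\Pr(Z_{ir}=z)=U(z+\theta_{ir})$ under $\mathrm H_1$.

By \eqref{eq:y}, $Y_{ir}$ is a unit-variance Gaussian location mixture under both priors. The two mixing laws are supported on $[0,\kappa]$ and share their first $\ell-1$ moments. Center them at their common mean, and denote the mixture densities by $\pi_0$ and $\pi_1$. Jensen's inequality gives $\pi_0\ge e^{-1/2}\phi$. Expanding $\pi_0/\phi$ and $\pi_1/\phi$ in Hermite polynomials gives
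\[
\int\frac{(\pi_1-\pi_0)^2}{\pi_0}\le e^{1/2}\sum_{j\ge\ell}\frac{(2\kappa^j)^2}{j!}\le5\kappa^{2\ell}=\frac1{2ND}.
\]
The $\chi^2$ divergence between the laws of all $ND$ statistics is therefore at most $e^{1/2}-1<1$, and their total variation distance is at most $1/2$. The two prior-averaged probabilities of an error of at least $\eps/2$ then sum to at least $1/2$. This proves (c).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:an}}

\noindent\emph{1. Two reductions.}
By Theorem~\ref{thm:main}(b), the estimated partition is correct with probability tending to one. It is thus enough to study the estimator computed from the true partition. That estimator depends only on the split and on the data in $I_1,\ldots,I_J$.

By induction from the definition of absolute regularity, the joint law of the $J$ blocks of one unit is within total variation distance $JM\exp(-q^c)$ of the product of its marginals (see Yu, 1994). Since $NJ\exp(-q^c)\to0$, the blocks may be treated as independent across both units and time. Each block keeps its marginal law, and hence the sub-Gaussian and eigenvalue bounds.

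The instruments sum to zero within each group, so $\sum_i\widehat z_{it}\alpha_{it}=0$. Whenever $\widehat H$ is invertible,
\begin{equation}\label{eq:lin}
\sqrt{NT}(\widehat\beta-\beta)=\widehat H^{-1}\frac1{\sqrt{NT}}\sum_{s\in\mathcal S}S_s,\qquad S_s\equiv\sum_i\sum_{t\in I_s}\widehat z_{it}v_{it}.
\end{equation}

\medskip\noindent\emph{2. Second moments.}
For arrays $z$ and $\bar z$ of $K$-vectors, define
\[
[z,\bar z]_0\equiv\frac1{N|\mathcal T_0|}\sum_{i,\,t\in\mathcal T_0}z_{it}\bar z_{it}',\quad
[z,\bar z]_1\equiv\frac1{NT}\sum_{i,\,t\in\mathcal T_1}z_{it}\bar z_{it}',\quad
[z,\bar z]\equiv\frac1{NT}\sum_{i,\,t\le T}\E[z_{it}\bar z_{it}'].
\]
In the last expression, estimated weights are held fixed when the expectation is taken.

Fix $i$ and $k$, possibly equal. The block averages of an entry of $x_{it}x_{kt}'$ are independent across blocks, and their sub-exponential norms are bounded by the triangle inequality. Given the split, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) controls their deviations from their expectations. The expectations are bounded numbers, so Hoeffding's (1963) inequality for sampling without replacement controls the effect of the split. Both errors are $O(T^{-1/5}\sqrt{\log T})$ outside an event of probability $O(T^{-2\nu-1})$. In addition, $\mathcal T_1$ and $\mathcal T_0\cup\mathcal T_1$ each omit a fraction $O(T^{-1/5})$ of the periods.

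By a union bound, there are events $\mathcal E_0$ and $\mathcal E_1$, with probabilities tending to one, on which the corresponding averages of $x_{it}x_{kt}'$ are within $T^{-1/6}$ of $T^{-1}\sum_t\E[x_{it}x_{kt}']$ for all $i,k$. The event $\mathcal E_0$ depends only on the split and the training data. On $\mathcal E_j$, the Cauchy--Schwarz inequality gives, for all arrays $W$ and $\bar W$,
\begin{equation}\label{eq:gram}
\big\|[z(W),z(\bar W)]_j-[z(W),z(\bar W)]\big\|\le T^{-1/6}\wn W\wn{\bar W}.
\end{equation}
The arrays need not lie in $\mathcal W$, so \eqref{eq:gram} also covers $x$ itself.

\medskip\noindent\emph{3. Relevance.}
Work on $\mathcal E_0$. Comparing $\widehat W$ with $W=0$ in \eqref{eq:W} gives
\begin{equation}\label{eq:size}
\wn{\widehat W}^2\le C/\psi,\qquad\tr[\widehat z,\widehat z]_0\le C.
\end{equation}
Since $T^{-1/6}/\psi\to0$, the error in \eqref{eq:gram} is $o(1)$ for any pair of arrays chosen among $x$, $\widehat z$ and those with bounded $\wn W$.

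Fix a unit vector $a$. For $\zeta\in[0,1]$, the array with entries $(I_K-\zeta aa')\widehat W_{ik}$ lies in $\mathcal W$ and has no larger penalty than $\widehat W$. Differentiating the squared loss at $\zeta=0$ yields
\begin{equation}\label{eq:foc1}
a'[\widehat z,x]_0a\ge a'[\widehat z,\widehat z]_0a.
\end{equation}

Next, for each pair $\{i,j\}$ in \eqref{eq:strength}, choose $k\notin\{i,j\}$ and a unit vector $\eta$ with $\eta'\ip{\mu_k}{(\mu_i-\mu_j)'a}\ge c$. Set $W^a_{ik}=-W^a_{jk}=a\eta'$, and let all other entries be zero. Then $W^a\in\mathcal W$ and $\wn{W^a}\le1$. Each vector $z^a_{it}\equiv z_{it}(W^a)$ is a multiple of $a$, and independence across units gives
\[
a'[z^a,x]a\ge c^2,\qquad a'[z^a,z^a]a\le C.
\]
The objective in \eqref{eq:W} cannot decrease from $\widehat W$ in the direction $W^a$. Therefore
\[
a'[z^a,x-\widehat z]_0a\le\psi\wn{\widehat W}\le C\sqrt\psi.
\]
It follows that $a'[z^a,\widehat z]_0a\ge c^2-o(1)$, uniformly in $a$. By the Cauchy--Schwarz inequality, $a'[\widehat z,\widehat z]_0a$ is bounded away from zero. Let $H\equiv[\widehat z,x]$. Then \eqref{eq:gram}--\eqref{eq:foc1} give, for large $T$,
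\begin{equation}\label{eq:H}
\inf_{\|a\|=1}a'Ha\ge1/C,\qquad\|H\|\le C,\qquad\tr[\widehat z,\widehat z]\le C.
\end{equation}
In particular, $\|H^{-1}\|\le C$. On $\mathcal E_0\cap\mathcal E_1$, we also have $\widehat H=H+o(1)$.

\medskip\noindent\emph{4. Moments of the score.}
Let $\E_*$ denote expectation given the split and the training data, and continue on $\mathcal E_0$. Fix a unit vector $a$. Let $\omega_{it}$ be $a'\widehat z_{it}$ minus any nonrandom array. Then
\[
\sum_i\sum_{t\in I_s}\omega_{it}v_{it}=F+\sum_{i\ne k}Q_{ik},\qquad
F\equiv\sum_i\sum_{t\in I_s}(\E_*\omega_{it})v_{it},\quad Q_{ik}\equiv\sum_{t\in I_s}v_{it}\,a'\widehat W_{ik}e_{kt}.
\]
By independence across units, all terms have mean zero and $F$ is uncorrelated with each $Q_{ik}$. Moreover, $Q_{ik}$ is uncorrelated with $Q_{jl}$ unless $\{i,k\}=\{j,l\}$. Since the eigenvalues of $\operatorname{Var}(v_i)$ are at most $M^2$,
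\[
\E_*\Big(\sum_{i\ne k}Q_{ik}\Big)^2\le2\sum_{i\ne k}\E_*Q_{ik}^2\le2M^2\sum_i\sum_{t\in I_s}\operatorname{Var}_*(\omega_{it}).
\]
Using both eigenvalue bounds for $F$ gives
\begin{equation}\label{eq:var}
c\sum_{i,\,t\in I_s}(\E_*\omega_{it})^2\le\E_*\Big(\sum_{i,\,t\in I_s}\omega_{it}v_{it}\Big)^2\le2M^2\sum_{i,\,t\in I_s}\E_*\omega_{it}^2.
\end{equation}

Now take $\omega_{it}=a'\widehat z_{it}$, and let $\Omega\equiv(NT)^{-1}\sum_{s\in\mathcal S}\E_*[S_sS_s']$. By \eqref{eq:H} and \eqref{eq:var}, $a'\Omega a\le C$. Since $\widehat W_{ii}=0$,
\[
\frac1{NT}\sum_{i,\,t\in\mathcal T_1}(\E_*\omega_{it})\,\mu_{it}'a=a'(\E_*\widehat H)a=a'Ha+O(T^{-1/5}\wn{\widehat W})\ge\frac1{2C}.
\]
As $\mu_{it}$ is bounded, the Cauchy--Schwarz inequality and \eqref{eq:var} show that $a'\Omega a$ is also bounded away from zero, uniformly in $a$.

For fourth moments, note that $F$ is conditionally sub-Gaussian with variance proxy at most $CNB\wn{\widehat W}^2$. By the decoupling inequality of de la Pe\~na (1992, Theorem 1), the $L^4$ norm of $\sum_{i\ne k}Q_{ik}$ is at most 8 times that of the same sum with $e$ replaced by an independent copy $\bar e$. Given $\bar e$, that sum is sub-Gaussian with variance proxy
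\[
M^2\sum_i\sum_{t\in I_s}\Big(\sum_ka'\widehat W_{ik}\bar e_{kt}\Big)^2.
\]
By Minkowski's inequality, this proxy has $L^2$ norm at most $CNB\wn{\widehat W}^2$. Combining these bounds with \eqref{eq:size},
\begin{equation}\label{eq:lyap}
\frac1{(NT)^2}\sum_{s\in\mathcal S}\E_*\|S_s\|^4\le\frac{CJB^2}{T^2\psi^2}=O(T^{-2/5}).
\end{equation}

\medskip\noindent\emph{5. Proof of (a).}
Under $\E_*$, the $S_s$ are independent with mean zero, and $H$, $\Omega$ and $V\equiv H^{-1}\Omega(H^{-1})'$ are fixed. The eigenvalues of $V$ are bounded above and away from zero. All these bounds are uniform on $\mathcal E_0$, so \eqref{eq:lyap} and Lyapunov's theorem give
\[
V^{-1/2}H^{-1}\frac1{\sqrt{NT}}\sum_{s\in\mathcal S}S_s\overset d\to\mathcal N(0,I_K).
\]
By \eqref{eq:lin} and $\widehat H-H=o_p(1)$, the vector $\sqrt{NT}\,V^{-1/2}(\widehat\beta-\beta)$ has the same limit.

Chebyshev's inequality and \eqref{eq:lyap} give $(NT)^{-1}\sum_sS_sS_s'=\Omega+o_p(1)$. Moreover, $\widehat S_s=S_s-H_s(\widehat\beta-\beta)$, where $H_s\equiv\sum_i\sum_{t\in I_s}\widehat z_{it}x_{it}'$ satisfies $\E_*\|H_s\|^2\le C(NB)^2/\psi$. Hence
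\[
\frac1{NT}\sum_{s\in\mathcal S}\|\widehat S_s-S_s\|^2=O_p\Big(\frac{JB^2}{T^2\psi}\Big)=o_p(1).
\]
Therefore $\widehat\Omega=\Omega+o_p(1)$ and $\widehat V=V+o_p(1)$, which proves (a).

\medskip\noindent\emph{6. Proof of (b).}
The first task is to exhibit admissible weights that approximate $\widetilde\mu$. Intersect the cells of Assumption~\ref{as:eff} with the groups. Let $P$ be the $N\times N$ matrix that averages within these intersections, and $P_g$ the matrix that averages within groups. Then $P-P_g$ is an orthogonal projection whose columns sum to zero within each group. Its diagonal entries $\pi_k\in[0,1]$ sum to at most $GL$.

Let $\sigma$ be a permutation of the units that preserves groups and has no fixed point. It exists because each group has at least two members. With $\iota_k$ the $k$th coordinate vector of $\R^N$, define
\[
W^\circ\equiv\Big(P-P_g-\sum_k\pi_k(\iota_k-\iota_{\sigma(k)})\iota_k'\Big)\otimes I_K.
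\]
The correction removes the diagonal and preserves the within-group column sums, so $W^\circ\in\mathcal W$. The matrix in parentheses has absolute row sums at most 4, so $\wn{W^\circ}\le4\sqrt K$. For $z^\circ\equiv z(W^\circ)$,
\[
z^\circ_{it}-\widetilde\mu_{it}=(P\mu-\mu)_{it}+((P-P_g)e)_{it}-\pi_ix_{it}+\pi_{\sigma^{-1}(i)}x_{\sigma^{-1}(i)t}.
\]
Averaged over $i$ and $t$, the first term has mean square at most $\delta_T^2$, and each of the others has expected mean square at most $CGL/N$. Thus $\tr[z^\circ-\widetilde\mu,z^\circ-\widetilde\mu]\to0$.

For any $W\in\mathcal W$, the vector $z_{it}=z_{it}(W)$ is independent of $e_{it}$ and sums to zero within groups. Hence $[z,x]=[z,\widetilde\mu]$, and
\[
\tr[x-z,x-z]=\tr[z-\widetilde\mu,z-\widetilde\mu]+\tr[x,x]-\tr[\widetilde\mu,\widetilde\mu].
\]
Comparing $\widehat W$ with $W^\circ$ in \eqref{eq:W} and using \eqref{eq:gram} now gives $\tr[\widehat z-\widetilde\mu,\widehat z-\widetilde\mu]=o(1)$ on $\mathcal E_0$. Consequently $H=\Sigma+o(1)$, where $\Sigma\equiv[\widetilde\mu,\widetilde\mu]$, and $\|\Sigma^{-1}\|\le C$ by \eqref{eq:H}. Applying \eqref{eq:var} with $\omega_{it}=a'(\widehat z_{it}-\widetilde\mu_{it})$ turns \eqref{eq:lin} into
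\[
\sqrt{NT}(\widehat\beta-\beta)=\Sigma^{-1}\frac1{\sqrt{NT}}\sum_i\sum_{t\in\mathcal T_1}\widetilde\mu_{it}v_{it}+o_p(1).
\]
This statement involves only the split and the blocks, so by Step 1 it holds under the original law. Under that law, Assumption~\ref{as:basic} shows that the periods outside $\mathcal T_1$ contribute a term of variance $O(T^{-1/5})$ to the normalized sum. It also gives $(NT)^{-1}\sum_{i,t}\widetilde\mu_{it}x_{it}'=\Sigma+o_p(1)$. Hence $\sqrt{NT}(\widetilde\beta-\beta)$ has the same expansion.\hfill$\square$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Acemoglu, D., S. Johnson, J. Robinson and P. Yared (2008). Income and democracy. \emph{American Economic Review} 98.
\item arXiv:2612.21272 (2026). A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects.
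\item Bai, J. and S. Ng (2010). Instrumental variable estimation in a data rich environment. \emph{Econometric Theory} 26.
\item Bonhomme, S., T. Lamadon and E. Manresa (2022). Discretizing unobserved heterogeneity. \emph{Econometrica} 90.
\item Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83.
\item Bresnahan, T. (1996). Comment on Hausman. In \emph{The Economics of New Goods}. University of Chicago Press.
\item Chetverikov, D. and E. Manresa (2022). Spectral and post-spectral estimators for grouped panel data models. Working paper.
\item Choi, J. and R. Okui (2024). Latent group structure in linear panel data models with endogenous regressors. arXiv:2405.08687.
\item de la Pe\~na, V. (1992). Decoupling and Khintchine's inequalities for $U$-statistics. \emph{Annals of Probability} 20.
\item Gabaix, X. and R. Koijen (2024). Granular instrumental variables. \emph{Journal of Political Economy} 132.
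\item Gray, R. and T. Stockham (1993). Dithered quantizers. \emph{IEEE Transactions on Information Theory} 39.
\item Hartigan, J. (1975). \emph{Clustering Algorithms}. Wiley.
\item Hausman, J. (1996). Valuation of new goods under perfect and imperfect competition. In \emph{The Economics of New Goods}. University of Chicago Press.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.
\item Kaddoura, Y. (2026). Interactive effects with a fixed number of units: identification and estimation. arXiv:2612.21985.
\item Moon, H. R. and M. Weidner (2018). Nuclear norm regularized estimation of panel regression models. Working paper.
\item Mugnier, M. (2022). A simple and computationally trivial estimator for grouped fixed effects models. arXiv:2203.08879.
\item Su, L., Z. Shi and P. C. B. Phillips (2016). Identifying latent structures in panel data. \emph{Econometrica} 84.
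\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability} 22.
\item Zeleneev, A. (2020). Identification and estimation of network models with nonparametric unobserved heterogeneity. Working paper.
\item Zeleneev, A. (2024). Endogeneity in panel and network models: identification without IV. Slides, Econometrics in Rio.
\item Zhang, Y., E. Levina and J. Zhu (2017). Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika} 104.
\end{list}

\end{document}
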